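# Posterior Mean Chernoff Information: Sharp Exact Recovery of Latent Classes under Unknown Sparse Ising Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study latent class models with $n$ subjects and $J\le n^{2-\tau}$ binary items. The number of classes and their proportions are fixed and known. Each class is an Ising model with bounded fields that satisfies Dobrushin's condition on an unknown graph of bounded degree. For *every* set of such models, one quantity gives the minimax error exponent (up to the value $\log^2n$) and the exact recovery threshold, within factors $1\pm\epsilon$ in the sample size and the exponent. It is the least favorable expected Chernoff information between the Ising models whose parameters are the posterior means. We evaluate the threshold explicitly for an unknown shared graph when $J\asymp n$, and show that the formula can fail at $J\asymp n^2\log n$. Our estimator knows the parameter set and is not computationally efficient.

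## 1 Introduction

This paper asks when latent classes can be recovered exactly from high-dimensional binary data whose local dependence is unknown. We consider the Ising-type graphical latent class model (LCM). It adds pairwise interactions, as in Chen et al. (2018), to the LCM of Goodman (1974), and it is a motivating example of the manuscript *Covariance Projected Spectral Method* (CPSM).

There are $n$ independent subjects. Subject $i$ has a label $z_i\in[K]$ with $\mathbb P(z_i=k)=\pi_k$, and a response vector $\mathbf R_i\in\{-1,1\}^J$ with

$$\mathbb P(\mathbf R_i=x\mid z_i=k)=P_{\theta_k}(x)\propto e^{\theta_k(x)},\qquad \theta_k(x)=h_k^\top x+\tfrac12x^\top A_kx. \tag{1}$$

Here $A_k$ is symmetric with zero diagonal. Let $\mathcal U_\rho$ be the convex set of such polynomials with $\|h\|_\infty\le1/\rho$ and $\max_j\sum_l|A_{jl}|\le1-\rho$. The following condition is assumed throughout, except that Section 7.1 takes a larger $J$.

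**Condition 1.** *The numbers $K\ge2$, $d\ge1$, $\pi_k>0$ and $\rho,\tau\in(0,1)$ are fixed, and $J\le n^{2-\tau}$. Each $\theta_k$ lies in $\mathcal U_\rho$, and each row of $A_k$ has at most $d$ nonzero entries.*

The parameter $\Theta=(\theta_1,\dots,\theta_K)$ ranges over an arbitrary nonempty set $\mathcal T=\mathcal T_n$ of such models. Here are three examples.

1. **Locally independent LCMs.** All $A_k=0$, and the item parameters obey any constraint, such as sparsity or low rank.
2. **LCMs with an unknown shared graph.** The classes have different interaction weights on one graph.
3. **LCMs without mean separation.** All $h_k=0$, so every class has mean zero and the classes differ only in their interactions.

CPSM gives sufficient conditions for exact recovery in terms of class means and projected covariances. Huang and Gu (2025) and Lee and Gu (2026) give guarantees under block dependence, and the former prove matching lower bounds for Gaussian mixtures. When estimation of the parameters costs nothing, the optimal exponent is that of an oracle who knows them; see Chen and Zhang (2021), Dreveton et al. (2024), and Lyu and Gu (2025) for locally independent LCMs. The sharp cost of estimation is known for particular classes of isotropic Gaussian mixtures (Ndaoud, 2022; Chen and Yang, 2021; Xie and Huo, 2026). These results do not give that cost for categorical data with unknown interactions, or for a general parameter set.

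## 2 Contributions

Under Condition 1, we make the following contributions.

1. **Minimax Exponent and Exact Recovery Threshold for Every Parameter Set.** We define an index $I_m(\mathcal T)$ from posterior means given $m$ labeled subjects. It is the minimax error exponent as long as it diverges and is at most $\log^2n$. The probability of exact recovery passes from zero to one at $I_n=\log n$. Both statements allow factors $1\pm\epsilon$ in $m$ and in $I_m$ (Theorems 1 and 2).

2. **Plug-in Approximation under an Arbitrary Prior.** A predictive distribution is a mixture of Ising models. For most sample sizes it nearly dominates the single Ising model with posterior mean parameters, even in the tails that govern exact recovery (Theorem 3).

3. **An Optimal Procedure without Labels.** A supervised rule that finds good quadratic scores with probability only $n^{-5}$ can be turned into a reliable clustering procedure (Theorem 4). The procedure uses exhaustive search.

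4. **The Price of an Unknown Graph.** For two equally likely classes on an unknown shared graph and $J\asymp n$, the critical Chernoff information between the true classes is $\left(1+\frac{dJ}{2n}\right)\log n$. An oracle needs only $\log n$ (Theorem 5).

5. **Sharpness of the Dimension Range.** The formula is false for some parameter sets with $J\asymp n^2\log n$ (Theorem 6).

## 3 Posterior Mean Chernoff Information

### 3.1 Notations

Consider a polynomial $u(x)=u_0+b^\top x+\frac12x^\top Wx$, where $W$ is symmetric with zero diagonal. Define

$$|u|_j=|b_j|+\sum_l|W_{jl}|,\qquad |u|=\max_j|u|_j,\qquad \Lambda_\theta(u)=\log \mathbb E_\theta e^{u},$$

$$\mu(\theta)=\mathbb E_\theta x,\qquad g_\theta(u)=b+W\mu(\theta),\qquad \|u\|_\theta^2=\|g_\theta(u)\|_2^2+\|W\|_F^2.$$

Put $\mathcal U=\mathcal U_{\rho/2}$. It contains the $\rho/2$-neighborhood of $\mathcal U_\rho$ in $|\cdot|$. The vector $x^S$ is $x$ with the coordinates in $S$ flipped, $\partial_jF(x)=x_j\{F(x)-F(x^j)\}/2$, and $\nabla F=(\partial_jF)_j$. We use three scales:

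$$\zeta=n^{-1/2+\tau/20},\qquad \omega=n^{-2\tau/5},\qquad \eta=n^{-\tau/5}.$$

Note that $\zeta\le\omega$ and $\zeta^2\sqrt J\le\omega$. We call $u$ *thin* if each row of $W$ has $\ell_1$ norm $O(\zeta)$ after removing $2d$ entries.

Constants $c,C$ and the symbols $\lesssim,\asymp,o(1)$ depend only on fixed quantities, never on $\mathcal T$ or on a prior. A probability is *negligible* if it is $O(e^{-n^c})$.

The loss and the minimax risk are

$$l(\widehat z,z)=\min_{\phi\in \mathrm{perm}(K)}\frac1n\sum_i\mathbf 1\{\phi(\widehat z_i)\ne z_i\},\qquad \mathcal R_n(\mathcal T)=\inf_{\widehat z}\sup_{\Theta\in\mathcal T}\mathbb E\,l(\widehat z,z).$$

Estimators may be randomized and may depend on $\mathcal T$ and $\pi$.

### 3.2 The Information Index

For two models $\alpha,\beta$, write $w=\alpha-\beta$ and $k_t(s)=\min\{s(1-t),t(1-s)\}$. Their Chernoff information is $\mathrm{Ch}(\alpha,\beta)=\max_{t\in[0,1]}\mathrm{Ch}_t(\alpha,\beta)$, where

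$$\mathrm{Ch}_t(\alpha,\beta)=-\log\sum_xP_\alpha(x)^tP_\beta(x)^{1-t}=\int_0^1k_t(s)\,\mathrm{Var}_{\beta+sw}(w)\,ds. \tag{2}$$

At the maximizing $t$, the Kullback–Leibler divergence from $P_{\beta+tw}$ to either $P_\alpha$ or $P_\beta$ equals $\mathrm{Ch}(\alpha,\beta)$.

Draw $\Theta$ from a finitely supported prior $\Pi$. Let $D_m$ consist of the first $m$ subjects of an infinite sample, together with their labels, and put $\bar\theta_k^m=\mathbb E[\theta_k\mid D_m]$. This model lies in $\mathcal U_\rho$, although its graph is usually dense. Define

$$I_m(\mathcal T)=\min_{a\ne b}\ \inf_{\Pi\text{ on }\mathcal T}\ \mathbb E\,\mathrm{Ch}(\bar\theta_a^m,\bar\theta_b^m). \tag{3}$$

Plugging posterior means into a classifier is a familiar empirical Bayes device (Efron, 2009; Greenshtein and Park, 2009). The next section shows that (3) is the limit for all clustering procedures.

## 4 Minimax Risk and Exact Recovery Threshold

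Fix $\epsilon\in(0,1/2)$ and integers $m_\pm$ with $n/2\le m_-\le(1-\epsilon)n$ and $(1+\epsilon)n\le m_+\le2n$.

**Theorem 1.** *Under Condition 1, the following hold for large $n$.*

1. *If $I_{m_-}(\mathcal T)\to\infty$, then*
$$\mathcal R_n(\mathcal T)\le\exp\left(-(1-\epsilon)\min\{I_{m_-}(\mathcal T),\log^2n\}\right).$$
*If $\mathcal T$ is a union of at most $e^n$ sets $\mathcal T^{(s)}$, the same statement holds with $\min_sI_{m_-}(\mathcal T^{(s)})$ in place of $I_{m_-}(\mathcal T)$.*

2. *If $I_{m_+}(\mathcal T)\le\log^2n$, then*
$$\mathcal R_n(\mathcal T)\ge c\exp\left(-(1+\epsilon)I_{m_+}(\mathcal T)\right).$$

The proof is in Appendix A.

**Theorem 2.** *Under Condition 1,*

$$\sup_{\widehat z}\inf_{\Theta\in\mathcal T}\mathbb P\big(l(\widehat z,z)=0\big)\longrightarrow\begin{cases}1&\text{if }I_{m_-}(\mathcal T)\ge(1+\epsilon)\log n,\\0&\text{if }I_{m_+}(\mathcal T)\le(1-\epsilon)\log n.\end{cases}$$

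The proof is in Appendix B.

**Remark.** *The set $\mathcal T$ need not be convex or symmetric, and the priors may couple the items and classes in any way. The lower bound in Theorem 1 also holds for classifying a new subject from $n$ labeled ones. The upper bound uses only quadratic scores, so under Condition 1 scores of higher degree do not improve the exponent.*

## 5 Plug-in Approximation of the Predictive Distribution

Fix a prior. Let $Q_k=\mathbb E[P_{\theta_k}\mid D_m]$ and $\bar P_k=P_{\bar\theta_k^m}$. We measure the effect of one more subject by

$$\Upsilon_m=\sum_{k,j}\mathbb E\left[|\bar\theta_k^{m+1}-\bar\theta_k^m|_j^2\ \middle|\ D_m\right],$$

and call $m$ *stable* if $\mathbb E\Upsilon_m\le\eta^4$.

**Theorem 3.** *Under Condition 1, the following hold for every prior, every $k$ and large $n$.*

1. *All but $o(n)$ integers $m\in[n/2,2n]$ are stable.*

2. *$\mathrm{KL}(Q_k\|\bar P_k)\le C\Upsilon_m$. For every $D_m$-measurable quadratic $u$ with $|u|\lesssim1$,*
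$$|\mathbb E_{Q_k}u-\mathbb E_{\bar P_k}u|\lesssim\sqrt{\Upsilon_m}\,\|u\|_{\bar\theta_k^m}+\Upsilon_m. \tag{4}$$

3. *Let $\Omega$ be a function of $(\Theta,D_m)$. On the event where $\Upsilon_m\le\eta^3$ and $\mathbb E[|\Omega|\mid D_m]\le\xi$,*
$$\mathbb E\left[P_{\theta_k}(y)e^{-\Omega}\mid D_m\right]\ge e^{-2\sqrt\eta-4\xi}\,\bar P_k(y) \tag{5}$$
*for all $y$ outside a set of $\bar P_k$-probability at most $6e^{-c/\sqrt\eta}$.*

The proof is in Appendix C.

**Remark.** *Part 2 alone is too weak for exact recovery, because its error can be far larger than $1/n$. Part 3 removes this obstacle. The choice of a stable $m$ is related to pinning (Montanari, 2008). Part 3 borrows the convex distance argument of Talagrand (1995) and the exponential moment argument of Aida and Stroock (1994).*

## 6 List-and-Certify Clustering Method

Fix a small constant $\kappa>0$. A quadratic polynomial $w$ is *$\Gamma$-good* for the pair $(a,b)$ if $|w-(\theta_a-\theta_b)|\le\rho/4$ and, for some $t\in[0,1]$,

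$$\max\left\{\Lambda_{\theta_a}(-(1-t)w),\ \Lambda_{\theta_b}(tw)\right\}\le-\Gamma-\kappa\left(\|w\|_{\theta_a}^2+\|w\|_{\theta_b}^2\right). \tag{6}$$

The sign of such a $w$ separates the two classes with error at most $e^{-\Gamma}$.

A *learner* is a possibly randomized map from labeled data to quadratic polynomials with $|w|\le5/\rho$, $|w_0|\le n^3$ and coefficients in $n^{-10}\mathbb Z$. There are finitely many deterministic learners. Suppose that for every prior some learner succeeds with probability $n^{-5}$. By the minimax theorem, one randomized learner then does so for every $\Theta$. Algorithm 1 takes these learners as input.

### 6.1 Algorithm

The algorithm uses a small constant $\lambda$ and large constants $L,C_1,C_2$. Put $S_w(x)^2=\|W\|_F^2+\|\nabla w(x)\|_2^2$.

Given a list $\mathcal L$ of polynomials, a set $U$ of subjects *fits* $\theta$ if two conditions hold. First, its empirical marginal probabilities on up to $2d+1$ items are within $C_1\lambda$ of those of $P_\theta$. Second, for all $w\in\mathcal L$,

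$$|\mathrm{avg}_Uw-\mathbb E_\theta w|\le C_1(\|w\|_\theta+1),\qquad \|W(\mathrm{avg}_Ux-\mu(\theta))\|_2\le\lambda\|W\|_F+C_1. \tag{7}$$

A model $\theta\in\mathcal U_\rho$ of degree at most $d$ is *plausible* for a cluster if some set $U$ differs from the cluster in at most $2\lambda n$ subjects and fits $\theta$ after every deletion of at most $4\lambda n$ subjects.

**Algorithm 1: List-and-Certify Clustering**

**Input:** Responses, a level $\Gamma$, and learners that use $\lfloor(1-\epsilon)n\rfloor$ labeled subjects.

**Output:** Cluster assignment vector $\widehat z$.

Split the subjects into $\lceil8/\epsilon\rceil$ nearly equal folds, ordered cyclically. For each target fold, use the next fold for validation and the others for training.

1. **List.** Consider every labeling of the training set that has at least $n_k=\lceil(1-\epsilon/2)\pi_kn\rceil$ subjects in each class $k$. Keep the first $n_k$, and compute $\widehat\theta_k$ as in Lemma 7. Repeat the following $\lceil e^{2n}\rceil$ times independently: run the Glauber dynamics of $\widehat\theta_k$ from each kept response for time $n^{-1+\tau/2}$, with each item updated at rate one, and apply every learner to the result. Put all outputs and their negatives in $\mathcal L$.

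2. **Rough clusters.** A tuple $(w^{ab})$ from $\mathcal L$ with $w^{ba}=-w^{ab}$ defines disjoint regions $\mathcal X_a=\{x:w^{ab}(x)>LS_{w^{ab}}(x)\text{ for all }b\ne a\}$. Choose a tuple for which each region holds more than $\lambda n$ validation subjects and at most $\lambda n$ lie in no region. The regions define clusters in the validation fold.

3. **Certify.** For each pair of clusters $a<b$, choose $w\in\mathcal L$ such that $P_\theta(w\le0)\le C_2e^{-\Gamma}$ for all $\theta$ plausible for $a$, and $P_\theta(w\ge0)\le C_2e^{-\Gamma}$ for all $\theta$ plausible for $b$.

4. **Classify.** Assign each target subject to the cluster that wins all its comparisons.

Make an arbitrary choice whenever a required object does not exist. Align consecutive runs by matching the rough clusters of one with the output of the next.

**Theorem 4.** *Assume Condition 1, $\Gamma\to\infty$ and $\Gamma\le\log^2n$. Let $\mathcal T$ be a union of at most $e^n$ sets. Suppose that, for each set, each prior on it and each pair of classes, some learner based on $D_{\lfloor(1-\epsilon)n\rfloor}$ returns a $\Gamma$-good polynomial with probability at least $n^{-5}$. Then Algorithm 1 has risk at most $Ce^{-\Gamma}$, uniformly on $\mathcal T$.*

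The proof is in Appendix D.

**Remark.** *Step 1 amplifies a small success probability by reverse hypercontractivity, much as Liu et al. (2020) do for strong converses. Plausibility adapts the notion of resilience of Steinhardt et al. (2018).*

## 7 Exact Recovery with an Unknown Shared Graph

For fixed $r>0$, let $\mathcal T(r)$ contain all models of Condition 1 such that the union of the $K$ graphs has maximum degree at most $d$ and $\mathrm{Ch}(\theta_a,\theta_b)\ge r\log n$ for all $a\ne b$.

**Theorem 5.** *Suppose $J/n\to\gamma\in(0,\infty)$, and set*

$$\sigma=\max_{a\ne b}\left(\frac1{\pi_a}+\frac1{\pi_b}\right),\qquad r_0=\frac{\gamma d\sigma}8.$$

*Then $\mathcal R_n(\mathcal T(r))=n^{-(r-r_0)_++o(1)}$. The minimax probability of exact recovery tends to one if $r>1+r_0$ and to zero if $r<1+r_0$.*

The term $r_0\log n$ is the Chernoff information that can be hidden in edges just too weak to be located.

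### 7.1 The Range of Dimensions

**Theorem 6.** *Let $K=2$ and $d\ge2$. There are sets $\mathcal T$ with $J\asymp n^2\log n$, satisfying the rest of Condition 1, for which $\max_{m\le2n}I_m(\mathcal T)\to0$ although exact recovery is possible with probability tending to one.*

Both proofs are in Appendix F.

# Appendices

The logical order is Appendix G, Lemma 1, Theorems 3 and 4, Lemmas 2 and 3, and then the remaining theorems.

For a fixed prior and pair $(a,b)$, write $w^m=\bar\theta_a^m-\bar\theta_b^m$ and $\mathrm{Ch}^m=\mathrm{Ch}(\bar\theta_a^m,\bar\theta_b^m)$, and let $t^m$ be the maximizer in (2). Parameters, variances and log-likelihood ratios are bounded by powers of $n$. Negligible events can therefore be ignored in their expectations.

## A Proof of Theorem 1

**Upper bound.** Let $\Gamma_0$ be the minimum in the statement. Given a prior and a pair, choose a stable $m\in[(1-\epsilon)n,(1-\epsilon/2)n]$. Lemma 1 gives $\mathbb E\,\mathrm{Ch}^m\ge(1-o(1))\Gamma_0$. Lemma 2 then provides a learner at level $(1-C\kappa)\Gamma_0$. Apply Theorem 4 with $\epsilon/2$ in place of $\epsilon$, and take $\kappa$ small.

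**Lower bound.** Choose a pair and a prior with $\mathbb E\,\mathrm{Ch}^{m_+}\le I_{m_+}+1/2$. Let $\widehat z$ have maximal risk $R$.

To classify subject $i$, align $\widehat z$ with the true labels of the other subjects and read off coordinate $i$. Suppose that all classes have at least $\pi_{\min}n/2$ members and that $l(\widehat z,z)\le\pi_{\min}/10$. Then this alignment is the optimal permutation for every $i$. Markov's inequality and averaging over $i$ give a classifier $\chi$, trained on $D_{n-1}$, with error at most $CR+e^{-cn}$.

Take $m_0,X_\alpha,X_\beta$ from Lemma 3, and let

$$\mathcal E=\{\mathrm{Ch}^{m_0}\le(1+\epsilon/2)(I_{m_+}+1)\}.$$

Lemma 1 and Markov's inequality give $\mathbb P(\mathcal E)\ge\epsilon/4$. Set $H=(1+\epsilon)I_{m_+}+C$ with $C$ large. By Lemma 3(b) and Chebyshev's inequality, on $\mathcal E$ each of the two log-likelihood ratios exceeds $H$ with conditional probability at most $1/4$, apart from a negligible event. A change of measure gives

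$$\begin{aligned}\mathbb P(\chi\ne a\mid z=a)+\mathbb P(\chi\ne b\mid z=b)\ge e^{-H}\Big[&\mathbb P(\chi(X_\alpha)\ne a,\mathcal E)+\mathbb P(\chi(X_\beta)\ne b,\mathcal E)\\&-\tfrac12\mathbb P(\mathcal E)-o(1)\Big].\end{aligned}$$

By Lemma 3(a), the first two terms in brackets add to at least $\mathbb P(\mathcal E)-o(1)$. Hence $CR+e^{-cn}\ge ce^{-H}$, which proves the claim. □

## B Proof of Theorem 2

For the first case, use $\mathbb P(l\ne0)\le n\mathbb El$ and Theorem 1 with $\epsilon/4$.

For the second case, suppose that some $\widehat z$ succeeds with probability at least $p_0>0$ on all of $\mathcal T$, along a subsequence. Put $\delta=\epsilon/8$ and $m'=\lceil(1+\delta)n\rceil$. Fix any prior and pair.

**Step 1.** Suppose $\mathbb E\,\mathrm{Ch}^{m'}\le\log n$. Apply Lemma 3 with $\delta$ and $m'$, so that $N=\lceil n^{1-\delta/2}\rceil$. Let

$$\mathcal E=\{\mathrm{Ch}^{m_0}\le(1-\delta)\log n\},\qquad M=n^{1-3\delta/4}.$$

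On $\mathcal E$, both likelihood ratios in Lemma 3(b) are at most $M$ with probability $1-o(1)$.

Define a test $T(D_{m_0+N},x)$ as follows. Take the last $n$ subjects, and choose an index $i$ uniformly among the last $N$. Replace subject $i$ by one with label $a$ and response $x$. Set $T=1$ if $\widehat z$ exactly recovers the resulting labeling.

First take $x=X_\alpha$. Given $(\Theta,D_{m_0})$, the modified last $N$ subjects have density

$$\frac1N\sum_i\frac{\mathbf 1\{z_i=a\}P_\alpha(\mathbf R_i)}{\pi_aP_{\theta_a}(\mathbf R_i)}$$

with respect to unmodified ones. Truncate the ratios at $M$ and bound the variance. On $\mathcal E$, the $L^1$ distance of this density from one is at most $o(1)+\sqrt{M/(\pi_aN)}=o(1)$. Thus

$$\mathbb P(T=1,\mathcal E)\ge p_0-\mathbb P(\mathcal E^c)-o(1).$$

Next take $x\sim P_{\theta_b}$. The responses then form an ordinary sample conditioned on $z_i=b$. The event $T=1$ says that $\widehat z$ is the true partition with subject $i$ moved to class $a$. When class $a$ is nonempty, these events are disjoint for different $i$. So $\mathbb P(T=1)\le C/N$. Changing measure to $x=X_\beta$ gives $\mathbb P(T=1,\mathcal E)\le CM/N+o(1)=o(1)$.

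Comparing the two conclusions by Lemma 3(a), we get $\mathbb P(\mathcal E^c)\ge p_0/2$.

**Step 2.** In the situation of Step 1, apply Lemma 2 at $m_0$ with the event $\mathcal E^c$. If instead $\mathbb E\,\mathrm{Ch}^{m'}>\log n$, apply Lemmas 1 and 2 at a stable $m\in[m',(1+2\delta)n]$. In both cases, for small $\kappa$, a learner using at most $(1+2\delta)n$ subjects is $(1-2\delta)\log n$-good with probability at least $n^{-5}$.

This holds for every prior and pair. With $n'=\lfloor(1+4\delta)n\rfloor$, Theorem 4 gives $\mathcal R_{n'}(\mathcal T)\le Cn^{-1+\epsilon/4}$. But $m_+\ge(1+\epsilon/4)n'$, so Theorem 1 gives

$$\mathcal R_{n'}(\mathcal T)\ge cn^{-(1+\epsilon/4)(1-\epsilon)}\ge cn^{-1+3\epsilon/4}.$$

This is a contradiction. □

## C Proof of Theorem 3

**Part 1.** Let $p=1+1/\log n$. Since $J\le n^2$, the $\ell_p$ and $\ell_1$ norms of a row are equivalent up to the factor $e^2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). Hence a martingale started at zero satisfies

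$$(p-1)\sum_m\mathbb E\|M_{m+1}-M_m\|_p^2\le\mathbb E\|M_{\rm end}\|_p^2.$$

Apply this to each row of $\bar\theta_k^m-\bar\theta_k^{\lceil n/2\rceil}$. By Lemma 1(a),

$$\sum_{n/2\le m\le2n}\mathbb E\Upsilon_m\lesssim J\zeta^2\log n=o(n\eta^4).$$

**Part 2.** Fix $D_m$ and drop the index $k$. Let $f=Q/\bar P$ and $f_\Omega(y)=\mathbb E[P_\theta(y)e^{-\Omega}\mid D_m]/\bar P(y)$. Write $\mathbb E_x$ for the posterior expectation after one more subject of class $k$ with response $x$. Put $c_j(x)=|\mathbb E_x\theta-\bar\theta|_j$, so that $\mathbb E_Q\|c(x)\|_2^2\le\Upsilon_m/\pi_k$.

Bayes' formula gives

$$\frac{f_\Omega(y)}{f(x)}=\mathbb E_x\exp\left\{(\theta-\bar\theta)(y)-(\theta-\bar\theta)(x)-\Omega\right\}.$$

By Jensen's inequality, for all $x$ and $y$,

$$\log f_\Omega(y)\ge\log f(x)-2\sum_{j:x_j\ne y_j}c_j(x)-\mathbb E_x|\Omega|. \tag{8}$$

Taking $\Omega=0$ and $y=x^j$ gives $(\sqrt{f(x)}-\sqrt{f(x^j)})_+\le\sqrt{f(x)}\,c_j(x)$. Lemma 4 applied to $\sqrt f$ now yields $\mathrm{KL}(Q\|\bar P)\lesssim\Upsilon_m$.

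For $|s|\le c$, the entropy inequality and Lemma 6(b) give

$$s(\mathbb E_Qu-\mathbb E_{\bar P}u)\le\mathrm{KL}(Q\|\bar P)+Cs^2\|u\|_{\bar\theta}^2.$$

Optimizing over $s$ proves (4).

**Part 3.** Define

$$G=\{x:\ \log f(x)\ge-\eta,\ \ \|c(x)\|_2\le\eta,\ \ \mathbb E_x|\Omega|\le4\xi\}.$$

Pinsker's inequality gives $\mathrm{TV}(Q,\bar P)\lesssim\eta^{3/2}$. So the first condition fails with $\bar P$-probability $O(\sqrt\eta)$. By Markov's inequality, the other two fail with $Q$-probabilities at most $O(\eta)$ and $1/4$. Hence $\bar P(G)\ge1/2$.

Set

$$\mathsf d(y)=\min_{x\in G}\ 2\sum_{j:x_j\ne y_j}c_j(x),\qquad F=e^{s\mathsf d/2},\qquad s=c/\eta.$$

If $x$ attains the minimum at $y$, then $\mathsf d(y^j)-\mathsf d(y)\le2c_j(x)$. Therefore

$$\sum_j(F(y^j)-F(y))_+^2\le4s^2\eta^2F(y)^2.$$

For small $c$, Lemma 4 gives $\mathrm{Var}_{\bar P}F\le\mathbb E_{\bar P}F^2/8$. Since $F=1$ on $G$, we also have $(\mathbb E_{\bar P}F-1)^2\le2\mathrm{Var}_{\bar P}F$. It follows that $\mathbb E_{\bar P}F^2\le2+5\mathrm{Var}_{\bar P}F$, and so $\mathbb E_{\bar P}F^2\le6$. Thus $\bar P(\mathsf d>\sqrt\eta)\le6e^{-c/\sqrt\eta}$, and (8) proves (5). □

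## D Proof of Theorem 4

We use the following form of Theorem 1.10 of Mossel et al. (2013). If a reversible semigroup on a finite space satisfies a log-Sobolev inequality with a bounded constant, then

$$\|\mathsf T_sF\|_q\ge\|F\|_p\quad\text{for }F>0,\quad q<p<1,\quad s\ge C\log\frac{1-q}{1-p}. \tag{9}$$

**Step 1: the list contains good polynomials.** Consider the true labeling of the training set. A learner can draw its own labels and fill them with the $n_k$ kept responses. A shortage at either stage has probability $e^{-cn}$. Let $F\in[0,1]$ be its success probability as a function of the kept responses. Then $\mathbb EF\ge n^{-5}/2$.

Let $\mathsf T$ be the Glauber semigroup of their true joint law, and put $s=n^{-1+\tau/2}$. Lemma 4 tensorizes, so (9) applies with $p=-q=cs$. It extends to $F\ge0$ by continuity and gives

$$\mathbb E(\mathsf T_sF)^{-p}\le1/\mathbb EF^p\le2n^5.$$

Hence $\mathsf T_sF\ge e^{-n/3}$ at the observed data, except with negligible probability.

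Let $\widehat{\mathsf T}$ use the estimated parameters. By Lemma 7, outside a negligible event its flip rates satisfy $|\widehat r-r|\le\zeta$ and $\widehat r\ge c$. Let $Z$ be the likelihood ratio of the true path law to the estimated one. Then $Z^2$ equals the likelihood ratio for the rates $r^2/\widehat r$, multiplied by $\exp\int_0^s\sum(r-\widehat r)^2/\widehat r$. So $\widehat{\mathbb E}Z^2\le e^{CsnJ\zeta^2}=e^{o(n)}$. By Cauchy–Schwarz,

$$\widehat{\mathsf T}_sF\ge e^{-o(n)}(\mathsf T_sF)^2\ge e^{-n}.$$

This comparison holds at every starting point, so it does not matter that $\widehat\theta$ uses the same data. After $\lceil e^{2n}\rceil$ trials, $\mathcal L$ contains a good polynomial for each pair, except with negligible probability. Moreover $|\mathcal L|\le e^{Cn}$, and $\mathcal L$ is independent of the validation and target folds.

**Step 2: the rough clusters are accurate.** Fix a class $\theta$ and any $w$. By Lemma 6(a) and Chebyshev's inequality, with probability at least $1-C_0/L$,

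$$|w-\mathbb E_\theta w|\le\tfrac12\sqrt L\,\|w\|_\theta,\qquad \|\nabla w-g_\theta(w)\|_2\le\sqrt L\,\|W\|_F.$$

On this event, $S_w$ and $\|w\|_\theta$ agree up to a factor $2\sqrt L$, and hence $|w-\mathbb E_\theta w|\le LS_w$. So $P_\theta(w>LS_w)>C_0/L$ forces $\mathbb E_\theta w>0$. For any tuple, each class therefore has at most one *heavy* region, meaning one of probability greater than $C_0/L$.

The chance that more than $\lambda n$ validation subjects fall in regions that are not heavy for their own class is at most $2^n(KC_0/L)^{\lambda n}$. Given $\lambda$, choose $L$ so large that this survives a union bound over all tuples. Each region of an accepted tuple is then heavy for some class. This matches regions to classes bijectively, and each cluster differs from its class in at most $2\lambda n$ subjects.

An accepted tuple exists. If $w$ is good for $(a,b)$, then (6) and Jensen's inequality give

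$$\mathbb E_{\theta_a}w\ge\Gamma+\kappa\|w\|_{\theta_a}^2\ge2\sqrt{\kappa\Gamma}\,\|w\|_{\theta_a}.$$

As $\Gamma\to\infty$, it follows that $P_{\theta_a}(w>LS_w)\ge1-C_0/L$. The same holds for $-w$ under $\theta_b$. So a tuple of good polynomials is accepted, except with negligible probability.

**Step 3: certification.** We first show that the true $\theta_k$ is plausible, with $U$ equal to its class in the validation fold. The condition on marginals follows from Hoeffding's inequality, since deletions change frequencies by $O(\lambda)$.

For the first part of (7), apply a Chernoff bound with parameter $c/(\|w\|_\theta+1)$ and use Lemma 6(b). For the second part, Lemma 5 shows that $x-\mu(\theta)$ is sub-Gaussian with a bounded constant. The quadratic form inequality of Hsu et al. (2012) then gives, for any fixed set of at least $cn$ subjects of the class,

$$\mathbb P\left(\|W(\mathrm{avg}\,x-\mu(\theta))\|_2>Cn^{-1/2}(\|W\|_F+\sqrt v\,\|W\|)\right)\le e^{-v}.$$

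With $C_1$ large and independent of $\lambda$, both bounds survive a union over $\mathcal L$ and all subsets. Thus every certified polynomial has true errors at most $C_2e^{-\Gamma}$.

It remains to show that good polynomials are certified. If $\theta'$ is plausible for cluster $a$, the intersection of its set $U$ with the true class fits both $\theta'$ and $\theta_a$. Lemma 7 and (7) give

$$|\theta'-\theta_a|\lesssim\lambda,\qquad \|g_{\theta'}(w)-g_{\theta_a}(w)\|_2\lesssim\lambda\|w\|_{\theta_a}+1,\qquad |\mathbb E_{\theta'}w-\mathbb E_{\theta_a}w|\lesssim\|w\|_{\theta_a}+1.$$

Let $w$ be good and put $u=-(1-t)w$. For small $\lambda$, both $\theta_a+u$ and $\theta'+u$ lie in $\mathcal U$. Lemma 6(c) gives

$$\Lambda_{\theta'}(u)\le\Lambda_{\theta_a}(u)+\kappa\|w\|_{\theta_a}^2+C\le-\Gamma+C.$$

Hence $P_{\theta'}(w\le0)\le C_2e^{-\Gamma}$. The argument for $b$ is the same.

**Step 4.** Given the other folds, and outside a negligible event, target subjects are misclassified independently with probability at most $KC_2e^{-\Gamma}$. So each run makes at most $\lambda n$ errors, except with negligible probability. For small $\lambda$ the alignment of the runs is then correct. □

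## E Lemmas

**Lemma 1.** *For any prior, the following hold.*

*(a) Outside a negligible event, $|\theta_k-\bar\theta_k^m|\le\zeta$ for all $k$ and all $m\in[n/2,3n]$. On this event, all differences among the $\theta_k$ and the $\bar\theta_k^m$ are thin.*

*(b) If $n/2\le m\le m'\le3n$, then $\mathbb E\,\mathrm{Ch}^{m'}\ge(1-o(1))\mathbb E\,\mathrm{Ch}^m-o(1)$.*

*Proof.* (a) Let $\widehat\theta_k$ be the estimator of Lemma 7 based on $D_m$. Then

$$|\bar\theta_k^m-\widehat\theta_k|\le\zeta/3+C\,\mathbb P\left(|\theta_k-\widehat\theta_k|>\zeta/3\mid D_m\right).$$

Apply Markov's inequality and a union bound.

(b) Define the $D_m$-measurable quadratic form

$$\mathcal Q_t(v)=\int_0^1k_t(s)\,\mathrm{Var}_{\bar\theta_b^m+sw^m}(v)\,ds. \tag{10}$$

For $t=t^m$ we have $\mathrm{Ch}^m=\mathcal Q_t(w^m)$. By (2), part (a) and Lemma 6(d), $\mathrm{Ch}^{m'}\ge(1-o(1))\mathcal Q_t(w^{m'})-o(1)$. Since $\mathbb E[w^{m'}\mid D_m]=w^m$, Jensen's inequality completes the proof. □

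**Lemma 2.** *Let $m\in[n/2,2n]$ be stable. Let $\mathcal E$ be a $D_m$-measurable event with probability bounded away from zero, and suppose $\mathbb E[\mathrm{Ch}^m\mid\mathcal E]\ge\Gamma\to\infty$. Then some learner based on $D_m$ is $(1-C\kappa)\Gamma$-good with probability at least $n^{-5}$, where $C$ does not depend on $\kappa$.*

*Proof.* Put $w=w^m$, $t=t^m$ and

$$V=-t\Lambda_{\theta_a}(-(1-t)w)-(1-t)\Lambda_{\theta_b}(tw).$$

With $\bar\theta^m$ in place of $\theta$, this expression equals $\mathrm{Ch}^m$. On the event of Lemma 1(a), Lemma 6 gives $\|w\|_{\theta_a}^2+\|w\|_{\theta_b}^2\lesssim\mathrm{Ch}^m+1$ and

$$V=\mathrm{Ch}^m+t(1-t)\left[(\mathbb E_{\theta_a}w-\mathbb E_{\bar P_a}w)-(\mathbb E_{\theta_b}w-\mathbb E_{\bar P_b}w)\right]+O\big(\omega(\mathrm{Ch}^m+1)\big).$$

By (4), the bracket has conditional mean $O(\sqrt{\Upsilon_m\mathrm{Ch}^m}+\Upsilon_m)$ given $D_m$. Hence $V-\kappa(\|w\|_{\theta_a}^2+\|w\|_{\theta_b}^2)$ has mean at least $(1-C\kappa)\Gamma$ given $\mathcal E$. This variable is at most $CJ$. It therefore exceeds $(1-C\kappa)\Gamma-1$ with probability at least $cn^{-2}$.

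Adding the constant $\Lambda_{\theta_a}(-(1-t)w)-\Lambda_{\theta_b}(tw)$ to $w$ makes both terms on the left of (6) equal to $-V$. This constant is $O(J)$, so the learner can guess it to within one with probability $cn^{-2}$. Rounding the coefficients costs $o(1)$. Enlarging $C$ absorbs the additive constants. □

**Lemma 3.** *Suppose $\mathbb E\,\mathrm{Ch}^{m_+}\le2\log^2n$, and let $N=\lceil n^{1-\epsilon/2}\rceil$. There is a stable $m_0\in[n,m_+-N]$ with the following properties. Put $w=w^{m_0}$, $t=t^{m_0}$ and*

$$\alpha=\theta_a-(1-t)w,\qquad \beta=\theta_b+tw.$$

*Given $(\Theta,D_{m_0})$, draw $X_\alpha\sim P_\alpha$ and $X_\beta\sim P_\beta$ independently of the later subjects.*

*(a) The laws of $(D_{m_0+N},X_\alpha)$ and $(D_{m_0+N},X_\beta)$ are at total variation distance $o(1)$.*

*(b) Given $(\Theta,D_{m_0})$, outside a negligible event, $\log(P_\alpha/P_{\theta_a})(X_\alpha)$ has mean $(1+o(1))\mathrm{Ch}^{m_0}+o(1)$ and variance $O(\mathrm{Ch}^{m_0}+1)$. The same holds for $\log(P_\beta/P_{\theta_b})(X_\beta)$.*

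*Proof.* Write $\|\cdot\|_*=\|\cdot\|_{\bar\theta_a^n}$. From time $n$ on, the martingale $w^m$ has orthogonal increments in this norm. Lemmas 1 and 6 give $\mathbb E\|w^{m_+}\|_*^2\lesssim\log^2n$. By averaging and Theorem 3, we can choose $m_0$ so that $m_0$ and $m=m_0+N$ are both stable and

$$\mathbb E\|w^m-w\|_*^2\lesssim\frac Nn\log^2n=o(1). \tag{11}$$

Lemma 1(b) also gives $\mathbb E\,\mathrm{Ch}^{m_0}\lesssim\log^2n$. Put $u=-(1-t)w$.

(b) The mean is $\int_0^1s\,\mathrm{Var}_{\theta_a+su}(u)\,ds$. With $\bar\theta_a^{m_0}$ in place of $\theta_a$, it equals $\mathrm{Ch}^{m_0}$. The variance is $\mathrm{Var}_\alpha(u)$. Both claims follow from Lemma 6, and the argument for $\beta$ is the same.

(a) Let $\varphi_a=\bar\theta_a^m+u$ and $\Omega=\Lambda_{\theta_a}(u)-\Lambda_{\bar\theta_a^m}(u)$. Then

$$\frac{\mathbb E[P_\alpha(y)\mid D_m]}{P_{\varphi_a}(y)}=\frac{\mathbb E[P_{\theta_a}(y)e^{-\Omega}\mid D_m]}{\bar P_a(y)}. \tag{12}$$

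By Lemma 6(c) and (d),

$$\Omega=(\mathbb E_{\theta_a}u-\mathbb E_{Q_a}u)+(\mathbb E_{Q_a}u-\mathbb E_{\bar P_a}u)+O\big(\omega(\mathrm{Ch}^{m_0}+1)\big).$$

The first term is the error of the best $D_m$-measurable predictor of $\mathbb E_{\theta_a}u$. Compare it with the average of $u$ over the subjects of class $a$ among the last $N$. This shows that its second moment is $O(N^{-1}\log^2n)$. The second term tends to zero in $L^1$ by (4). Hence $\mathbb E|\Omega|\to0$.

By Theorem 3, with probability tending to one, (12) is at least $1-o(1)$ outside a set $\mathcal B$ with $\bar P_a(\mathcal B)\le6e^{-c/\sqrt\eta}$. Moreover,

$$P_{\varphi_a}(\mathcal B)\le\frac{\mathrm{KL}(P_{\varphi_a}\|\bar P_a)+\log2}{\log(1/\bar P_a(\mathcal B))}=O_p(\sqrt\eta\log^2n).$$

So the law of $X_\alpha$ given $D_m$ is within $o_p(1)$ of $P_{\varphi_a}$ in total variation. Likewise, the law of $X_\beta$ is within $o_p(1)$ of $P_{\varphi_b}$, where $\varphi_b=\bar\theta_b^m+tw$.

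Finally, $v=\varphi_a-\varphi_b=w^m-w$ has $|v|\le4\zeta$. By Lemma 6 and (11),

$$\|v\|_{\varphi_a}\le\|v\|_{\bar\theta_a^m}+4\zeta\|\mu(\varphi_a)-\mu(\bar\theta_a^m)\|_2\lesssim\|v\|_*+\omega+\zeta\|u\|_{\bar\theta_a^m}=o_p(1).$$

Hence $\mathrm{KL}(P_{\varphi_a}\|P_{\varphi_b})=o_p(1)$, and Pinsker's inequality finishes the proof. □

## F Proofs for Section 7

**Proof of Theorem 5.** We bound the index from both sides, apply Theorems 1 and 2, and let $\epsilon\downarrow0$.

*Achievability.* The function $t\mapsto\mathrm{Ch}_t$ is concave and nonnegative. So $\mathcal T(r)$ splits into at most $(n+1)^{K^2}$ sets, on each of which every pair has a fixed $t\in n^{-1}\mathbb Z$ with $\mathrm{Ch}_t(\theta_a,\theta_b)\ge(r-o(1))\log n$.

Take a prior on one such set and a stable $m\in[(1-2\epsilon)n,(1-\epsilon)n]$. Put $\delta_k=\theta_k-\bar\theta_k^m$. Conditional orthogonality in (10) and Lemma 6(d) give

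$$\mathbb E\,\mathrm{Ch}^m\ge\mathbb E\mathcal Q_t(w^m)\ge(r-o(1))\log n-\mathbb E\mathcal Q_t(\delta_a-\delta_b). \tag{13}$$

By the cumulant bound in Lemma 6(d), the quantity $(1+\mathrm{Var}_\theta\delta_k)^{1/2}$ changes by $O(\omega\sqrt{\mathrm{Ch}^m+1})$ as $\theta$ moves from $\bar\theta_b^m$ to $\bar\theta_a^m$. The same lemma gives $\mathrm{Var}_{\bar P_k}\delta_k=(2+o(1))\mathrm{KL}(P_{\theta_k}\|\bar P_k)+o(1)$. Since $\int k_t\le1/8$, Cauchy–Schwarz yields

$$\mathbb E\mathcal Q_t(\delta_a-\delta_b)\le\left(\frac\sigma4+o(1)\right)\sum_k\pi_k\mathbb E\,\mathrm{KL}(P_{\theta_k}\|\bar P_k)+o(\mathbb E\,\mathrm{Ch}^m)+O(1). \tag{14}$$

Write $\mathrm{MI}$ for mutual information and put $\iota_m=\mathrm{MI}(\Theta;D_{m+1}\mid D_m)$. The sum in (14) equals $\iota_m+\sum_k\pi_k\mathbb E\,\mathrm{KL}(Q_k\|\bar P_k)$, which is $\iota_m+o(1)$ by Theorem 3.

We bound $\iota_m$ in the manner of Yang and Barron (1999). Let $G$ be the union graph and $m_1=\lceil\epsilon n\rceil$. Since $\iota_m$ is nonincreasing, any estimator $\widetilde\theta$ based on $(D_{m_1},G)$ satisfies

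$$(m-m_1)\iota_m\le\mathrm{MI}(\Theta;D_m\mid D_{m_1})\le H(G)+n\sum_k\pi_k\mathbb E\,\mathrm{KL}(P_{\theta_k}\|P_{\widetilde\theta_k}).$$

Counting graphs with at most $dJ/2$ edges bounds the entropy by $H(G)\le\frac{dJ}2\log(eJ)$.

Choose $\widetilde\theta_k\in\mathcal U_\rho$, supported on $G$, by least squares fitting of the $J$ empirical laws of an item together with its neighbors. These laws determine the rows in a Lipschitz way, as in Lemma 7. So the expected divergence is at most $C\sum_j\mathbb E|\widetilde\theta_k-\theta_k|_j^2\lesssim J/n$. Combining this with (13) and (14),

$$\mathbb E\,\mathrm{Ch}^m\ge\left(r-\frac{r_0}{1-3\epsilon}-o(1)\right)\log n.$$

Lemma 1(b) transfers this bound to $m_-=\lfloor(1-\epsilon)n\rfloor$. Theorem 1 then gives the upper bound on the risk, and with it exact recovery for $r>1+r_0$.

*Converse.* Let $(a,b)$ attain $\sigma$, and set $m_+=\lceil(1+\epsilon)n\rceil$. Draw $G$ among graphs of maximum degree at most $d$, with probability proportional to $(\log J/J)^{|G|}$.

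A graph with at most $(1-\epsilon/2)dJ/2$ edges has at least $cJ^2$ edges that can be added. In this range, the probability of having $k+1$ edges is therefore at least $c\log J$ times that of having $k$. Hence $|G|\ge(1-\epsilon)dJ/2$ outside a negligible event.

Choose $\lambda_a,\lambda_b>0$ with $\pi_a\lambda_a=\pi_b\lambda_b$ and $m_+(\pi_a\lambda_a^2+\pi_b\lambda_b^2)=2(1-\epsilon)\log J$. Put

$$\theta_a=h\sum_jx_j+\lambda_a\sum_{\{j,l\}\in G}x_jx_l,\qquad \theta_b=-h\sum_jx_j-\lambda_b\sum_{\{j,l\}\in G}x_jx_l,$$

$$\frac{Jh^2}2=\big((1+\epsilon)r-r_1\big)_+\log n,\qquad r_1=\frac{(1-\epsilon)^2}{1+\epsilon}r_0.$$

Give every other class $k$ the constant field $k/K$ and no interactions. Since $|\theta_a|,|\theta_b|\le\zeta$, comparison with the uniform law in Lemma 6(d) gives

$$\mathrm{Ch}(\theta_a,\theta_b)=(1+o(1))\left(\frac{Jh^2}2+\frac{|G|(\lambda_a+\lambda_b)^2}8\right)+o(1). \tag{15}$$

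Here $(\lambda_a+\lambda_b)^2=2\sigma(1-\epsilon)\log J/m_+$. Thus $\Theta\in\mathcal T(r)$ outside a negligible event.

Formula (15) also holds for $\mathrm{Ch}^{m_+}$, with $|G|$ replaced by $\sum_e\mathbb P(e\in G\mid D_{m_+})^2$. Let $G_{-e}$ record all pairs other than $e$. By Jensen's inequality, this sum has mean at most

$$\sum_e\mathbb E\left[\mathbf 1\{e\in G\}\,\mathbb P(e\in G\mid D_{m_+},G_{-e})\right]. \tag{16}$$

Given $G_{-e}$, the prior odds of $e$ are at most $\log J/J$. When $e\in G$, its log-likelihood ratio has mean at most $(1-\epsilon)\log J$, because $\mathrm{Var}(x_jx_l)\le1$ under every model. Its variance is $O(\log J)$. The posterior probability in (16) therefore tends to zero in probability, uniformly in $G$ and $e\in G$. So (16) is $o(J)$.

Conditioning the prior on $\mathcal T(r)$ changes the posterior means by a negligible amount in $L^1$, and $\mathrm{Ch}$ is $CJ$-Lipschitz in $|\cdot|$. We conclude that

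$$I_{m_+}(\mathcal T(r))\le\left(\big((1+\epsilon)r-r_1\big)_++o(1)\right)\log n.\qquad\square$$

**Proof of Theorem 6.** Let $s=\lceil20n^2\log n\rceil$, $J=4s$ and $\lambda=n^{-1/2}$. Let $\mathcal T$ consist of the models

$$\theta_1=\lambda\sum_{l\le s}x_{j(l)}(x_{2l-1}+x_{2l}),\qquad \theta_2=0,$$

where $j(\cdot)$ is an injection into the last $2s$ items.

The products $x_{2l-1}x_{2l}$ are independent. They have mean $\tanh^2\lambda$ in class 1 and mean zero in class 2. By Hoeffding's inequality, thresholding their sum has error at most $\exp(-s\tanh^4\lambda/8)\le n^{-2}$. So exact recovery is possible.

Now take the uniform prior. Fix $l$ and reveal $j(l')$ for all $l'\ne l$, which leaves $s+1$ candidates. Candidate $j$ has posterior weight proportional to

$$\prod\left\{1+x_j\tanh\big(\lambda(x_{2l-1}+x_{2l})\big)\right\},$$

where the product runs over the subjects of class 1 in $D_m$.

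Condition on the labels and on items $2l-1$ and $2l$. The $s$ wrong weights are independent, with mean one and second moment at most $(1+4\lambda^2)^{2n}\le e^8$. The true weight has mean at most $e^8$. By Chebyshev's inequality, the true candidate has expected posterior probability $O(1/s)$. Jensen's inequality then gives $\mathbb E\sum_j\mathbb P(j(l)=j\mid D_m)^2=O(1/s)$. Summing over $l$ and using Lemma 6(b), we get $I_m(\mathcal T)\lesssim\lambda^2\to0$. □

## G Auxiliary Lemmas

Lemmas 4, 5 and 6(a)–(c) hold for every $J$.

**Lemma 4** (Götze et al., 2019)**.** *For $\theta\in\mathcal U$ and any $F$, both $\mathrm{Ent}_\theta(F^2)$ and $\mathrm{Var}_\theta F$ are at most $C\,\mathbb E_\theta\sum_j(F(x)-F(x^j))^2$.*

Since $P_\theta(x)\asymp P_\theta(x^j)$, all the differences may be replaced by their positive parts, or all by their negative parts.

**Lemma 5.** *Suppose $\max_j\sum_l|A_{jl}|\le1-\rho/2$, with arbitrary fields. Let $\mathcal K_k(\theta)$ be the tensor of joint cumulants of $k$ coordinates, with the norm $\max_{j_1}\sum_{j_2,\dots,j_k}|\mathcal K_k(j_1,\dots,j_k)|$. For $k\le4$, this norm is at most $C$, and the derivative of $\mathcal K_k$ in a direction $v$ has norm at most $C|v|$. In particular, $\log\mathbb E_\theta e^{b^\top(x-\mu(\theta))}\le C\|b\|_2^2$.*

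*Proof.* Smoothness under Dobrushin's condition goes back to Gross (1981). We use the Glauber Poisson equation, as in Bresler and Nagaraj (2019).

Put $\partial_S=\prod_{j\in S}\partial_j$, $[F]_k=\sum_{|S|=k}\|\partial_SF\|_\infty$ and $N_k(F)=\sum_{l=0}^k[F]_l$. The Leibniz rule

$$\partial_S(FG)(x)=\sum_{T\subset S}\partial_TF(x)\,\partial_{S\setminus T}G(x^T)$$

shows that $N_k$ is submultiplicative.

Let $E_j$ be the conditional expectation given all items but $j$, and put $p_j^\theta=E_jx_j=\tanh(\partial_j\theta)$. Then $\|\partial_Tp_j^\theta\|_\infty\le C_{|T|}\prod_{l\in T}|A_{jl}|$, where the constant is one for $|T|=1$. We have $\partial_SE_jF=0$ for $j\in S$. For $j\notin S$, the Leibniz rule gives

$$\|\partial_SE_jF\|_\infty\le\|\partial_SF\|_\infty+\sum_{\emptyset\ne T\subset S}\|\partial_Tp_j^\theta\|_\infty\|\partial_{(S\setminus T)\cup\{j\}}F\|_\infty.$$

Summing, the operator $\mathsf P=J^{-1}\sum_jE_j$ satisfies

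$$[\mathsf PF]_k\le\left(1-\frac{k\rho}{2J}\right)[F]_k+\frac CJ\sum_{1\le l<k}[F]_l.$$

By induction on $k\ge1$, the function $H=J^{-1}\sum_{s\ge0}(\mathsf P^sF-\mathbb E_\theta F)$ has $[H]_k\le CN_k(F)$. It solves $F-\mathbb E_\theta F=\sum_j(x_j-p_j^\theta)\partial_jH$. Therefore, for every $\theta'$,

$$\mathbb E_{\theta'}F-\mathbb E_\theta F=\sum_j\mathbb E_{\theta'}\left[(p_j^{\theta'}-p_j^\theta)\,\partial_jH\right]. \tag{17}$$

Let $\mathcal F_1,\dots,\mathcal F_k$ be finite families of quadratic polynomials with $\sum_{u\in\mathcal F_l}|u|_j\le1$ for all $j$ and $l$. We claim that

$$\sum_{u_1\in\mathcal F_1,\dots,u_k\in\mathcal F_k}|\mathrm{cum}_\theta(F,u_1,\dots,u_k)|\le C_kN_k(F). \tag{18}$$

This is clear for $k=0$. Differentiate (17) at $\theta'=\theta$ in the directions $u_1,\dots,u_k$. The cumulant becomes

$$\sum_{\emptyset\ne T\subset[k]}\sum_j\mathrm{cum}_\theta\big(a_{j,T}\,\partial_jH,\ (u_l)_{l\notin T}\big),\qquad a_{j,T}=\tanh^{(|T|)}(\partial_j\theta)\prod_{l\in T}\partial_ju_l.$$

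Here $N_{k-1}(a_{j,T})\lesssim\prod_{l\in T}|u_l|_j$ and $\sum_jN_{k-1}(\partial_jH)\lesssim N_k(F)$. So (18) follows by induction.

Apply (18) with $F=x_j$, the family of all coordinates, and possibly the family $\{v/|v|\}$. This proves the tensor bounds. The last assertion follows because $\mathcal K_2$ has bounded operator norm for all fields. □

**Lemma 6.** *Let $\theta,\theta'\in\mathcal U$, let $u$ be quadratic, and put*

$$\Delta=|\theta-\theta'|\,\|u\|_\theta+\|g_\theta(u)-g_{\theta'}(u)\|_2.$$

*(a) $\mathrm{Var}_\theta u\asymp\|u\|_\theta^2$, $\ \|\mathrm{Cov}_\theta(x,u)\|_2\lesssim\|u\|_\theta$, and $\mathbb E_\theta\|\nabla u-g_\theta(u)\|_2^2\asymp\|W\|_F^2$.*

*(b) If $\theta+u\in\mathcal U$, ignoring constant terms, then $\|u\|_{\theta+su}\asymp\|u\|_\theta$ for $s\in[0,1]$. Consequently $\Lambda_\theta(u)-\mathbb E_\theta u$, $\mathrm{Ch}(\theta,\theta+u)$ and both divergences between $P_\theta$ and $P_{\theta+u}$ are of order $\|u\|_\theta^2$.*

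*(c) If also $\theta'+u\in\mathcal U$, then*

$$\left|(\Lambda_\theta(u)-\mathbb E_\theta u)-(\Lambda_{\theta'}(u)-\mathbb E_{\theta'}u)\right|\lesssim\Delta\|u\|_\theta+\Delta^2.$$

*(d) If $u$ is thin and $|\theta-\theta'|\lesssim\zeta$, then $\Delta\lesssim\omega(\|u\|_\theta+1)$ and $\mathrm{Var}_{\theta'}u=(1+O(\omega))\mathrm{Var}_\theta u+O(\omega)$. If $u$ is thin and $|v|\lesssim\zeta$, then*

$$|\mathrm{cum}_\theta(v,v,u)|\lesssim\omega(\|v\|_\theta+1)(\|u\|_\theta+1).$$

*Proof.* Write $g=g_\theta(u)$. Expanding $u$ around $\mu(\theta)$ gives

$$\begin{aligned}\mathrm{Var}_\theta u&=g^\top\mathcal K_2g+\mathcal K_3[g,W]+\tfrac14\mathcal K_4[W,W]+\tfrac12\mathrm{tr}(W\mathcal K_2W\mathcal K_2),\\ \mathrm{Cov}_\theta(x,u)&=\mathcal K_2g+\tfrac12\mathcal K_3[\,\cdot\,,W].\end{aligned} \tag{19}$$

By Lemma 5 and the Schur test, these are a bounded quadratic form and a bounded linear map of $(g,W)$ in the Euclidean norm. Both are Lipschitz in $\theta$ with respect to $|\cdot|$. This gives the upper bounds in (a), and also

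$$|\mathrm{Var}_\theta u-\mathrm{Var}_{\theta'}u|\lesssim\Delta\|u\|_\theta+\Delta^2. \tag{20}$$

(a) Lower bounds of this kind appear in Diakonikolas et al. (2021); we give a short proof. Put $F_u=\sum_j(x_j-p_j^\theta)\partial_ju$. Then $\mathbb E_\theta F_u=0$ and $\mathbb E_\theta[F_uu]\ge c\,\mathbb E_\theta\|\nabla u\|_2^2$. Write $W_l$ for the linear function $(Wx)_l$. The Leibniz rule gives

$$|\partial_lF_u|\le|F_{W_l}|+\sum_j\big(\mathbf 1\{j=l\}+|A_{jl}|\big)\big(|\partial_ju|+2|W_{jl}|\big).$$

If $u$ is linear, Lemma 4 gives $\mathbb E_\theta F_u^2\lesssim\|b\|_2^2$. Cauchy–Schwarz then shows that $\mathcal K_2$ has eigenvalues at least $c$. This proves the third claim, and $\mathbb E_\theta\|\nabla u\|_2^2\asymp\|u\|_\theta^2$ for general $u$. Lemma 4 and the linear case now give $\mathbb E_\theta F_u^2\lesssim\|u\|_\theta^2$. Another use of Cauchy–Schwarz proves the lower bound on the variance.

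(b) and (c). Here $\|W\|\le2$, and

$$\frac d{ds}g_{\theta+su}(u)=W\,\mathrm{Cov}_{\theta+su}(x,u).$$

By (19) and Gronwall's inequality, the norms along the segment are comparable, and $\|g_{\theta+su}(u)-g_{\theta'+su}(u)\|_2\lesssim\Delta$. Each quantity in (b) is an integral of variances along the segment, or a maximum of such integrals. In particular,

$$\Lambda_\theta(u)-\mathbb E_\theta u=\int_0^1(1-s)\,\mathrm{Var}_{\theta+su}(u)\,ds.$$

Part (c) follows from this identity and (20).

(d) If $u$ is thin and $\|y\|_\infty\lesssim\zeta$, then

$$\|Wy\|_2\lesssim\zeta\|W\|_F+\zeta^2\sqrt J\le\omega(\|u\|_\theta+1).$$

By Lemma 5 this applies to $y=\mu(\theta)-\mu(\theta')$. Together with (20), it proves the first two claims.

The cumulant is the derivative of $\mathrm{Cov}_\theta(v,u)$ in the direction $v$. Differentiate the bilinear version of (19). The form itself has derivative $O(\zeta)$. The derivatives of $g_\theta(u)$ and $g_\theta(v)$ are bounded by the last display, since $v$ is also thin. □

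**Lemma 7.** *Let $\theta,\theta'\in\mathcal U_\rho$ have degree at most $d$. If their marginal probabilities on up to $2d+1$ items differ by at most $\lambda$, then $|\theta-\theta'|\le C\lambda$. Given at least $cn$ samples from $P_\theta$, let $\widehat\theta$ be a model of this kind that minimizes the largest deviation from these empirical marginals. Then $|\widehat\theta-\theta|\le\zeta/3$ outside a negligible event.*

*Proof.* Condition item $j$ on the union of its neighborhoods in the two models. Under each model this gives the full conditional law of item $j$. Every configuration of these items has probability at least $c$. Comparing log-odds gives $|\theta-\theta'|_j=\|\partial_j\theta-\partial_j\theta'\|_\infty\le C\lambda$.

By Hoeffding's inequality, all the empirical marginals are within $c\zeta$ of the truth, except with probability $CJ^{2d+1}e^{-c'n\zeta^2}$. This is negligible. □

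## References

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1.

Ball, K., Carlen, E. A., and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115.

Bresler, G. and Nagaraj, D. (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *The Annals of Applied Probability*, 29.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67.

Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. *arXiv:2101.05402*.

Chen, Y., Li, X., Liu, J., and Ying, Z. (2018). Robust measurement via a fused latent and graphical item response theory model. *Psychometrika*, 83.

CPSM. Covariance projected spectral method: Exact recovery and hypothesis test of latent class in high dimension. Manuscript.

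Diakonikolas, I., Kane, D. M., Stewart, A., and Sun, Y. (2021). Outlier-robust learning of Ising models under Dobrushin's condition. In *Conference on Learning Theory*.

Dreveton, M., Gözeten, A., Grossglauser, M., and Thiran, P. (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. In *Conference on Learning Theory*.

Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. *Journal of the American Statistical Association*, 104.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika*, 61.

Götze, F., Sambale, H., and Sinulis, A. (2019). Higher order concentration for functions of weakly dependent random variables. *Electronic Journal of Probability*, 24.

Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *Journal of Machine Learning Research*, 10.

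Gross, L. (1981). Absence of second-order phase transitions in the Dobrushin uniqueness region. *Journal of Statistical Physics*, 25.

Hsu, D., Kakade, S., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. *arXiv:2502.02580*.

Lee, S. and Gu, Y. (2026). Beyond local independence: High-dimensional latent class graphical models with shared block structure. *arXiv:2606.29631*.

Liu, J., van Handel, R., and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*, 2.

Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. *arXiv:2506.07167*.

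Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis*, 23.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50.

Steinhardt, J., Charikar, M., and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. In *Innovations in Theoretical Computer Science*.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81.

Xie, Y. and Huo, X. (2026). The price of learning a high-dimensional template for exact group-label recovery in the critical window. *arXiv:2612.42832*.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27.
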